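\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{sp}}
\allowdisplaybreaks

\title{Order-preserving dimension reduction of functional ARMA processes with an application to prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
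\maketitle

\begin{abstract}
Functional ARMA$(p,q)$ processes are commonly predicted through a vector ARMA$(p,q)$ model for their first $d$ principal component scores. We show that the vector model obtained by truncating the operators can fail to have a stationary solution for every $d$. We then prove that every causal functional ARMA$(p,q)$ process with bounded operators nevertheless has, on every closed subspace, a causal ARMA$(p,q)$ approximation whose mean squared error is within a constant factor of the error of orthogonal projection. Invertibility, if present, is preserved as well. The factor and the stability bounds of the new model depend only on the orders and the stability bounds of the original one. It follows that the causal and invertible functional ARMA$(p,q)$ processes are exactly the mean square limits of uniformly causal and invertible vector ARMA$(p,q)$ processes. For such processes with i.i.d.\ noise, a least squares fit of a vector ARMA$(p,q)$ model to the empirical scores, under a fixed and sufficiently loose stability constraint, gives consistent predictors for every sequence $d\to\infty$. No eigenvalue gaps or identifiability conditions are needed.
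\end{abstract}

\section{Introduction}\label{s1}

The velocity of highway traffic, recorded over one day, forms a curve, and the curves of consecutive days are dependent. A convenient way to forecast such data is to compress every curve to $d$ scores by functional principal component analysis (FPCA), to forecast the scores with a vector time series model, and to turn the result back into a curve. Aue, Dubart Norinho and H\"ormann \cite{aue} studied this procedure for functional autoregressions. Klepsch, Kl\"uppelberg and Wei \cite{kkw} extended it to functional ARMA$(p,q)$ processes and applied it to traffic data.

The procedure presupposes that a functional ARMA$(p,q)$ model can be replaced by a vector ARMA$(p,q)$ model. The scores themselves do not in general follow such a model, so an approximation is needed. It should have the same orders, since parsimony is the reason for using ARMA models. It should be causal and invertible, since otherwise its forecasts or residuals can explode. Finally, it should be about as accurate as the projection itself, and none of these properties should deteriorate with $d$.

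In \cite{kkw} the approximation is defined by truncating every operator to a $d\times d$ matrix. Theorems~3.13 and 3.14 of that paper (we use the numbering of the arXiv version) assert that the truncated model has a stationary and causal solution, and simulations are cited in support of keeping the orders. We show that the assertion is false: the truncated equations can be without stationary solution for all $d$ simultaneously. This leaves open whether a suitable vector model exists at all.

Partial answers are available for the two pure cases. A nondegenerate Yule--Walker fit of a vector autoregression is causal (Whittle \cite{whittle}). The scores of a functional MA$(q)$ process form a vector MA$(q)$ process \cite{kkw,kk}, a fact which Aue and Klepsch \cite{ak} use for estimation. Neither statement gives stability bounds that are uniform in $d$. For mixed models, Kuenzer \cite{kuenzer} and K\"uhnert, Rice and Aue \cite{kra} estimate the operators under identifiability and regularity conditions, and Durand and Roueff \cite{dr} study estimated predictors within a fixed compact family of models. Minimax prediction of functional autoregressions is treated by Mas and Roche \cite{mr}.

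Our main result, Theorem~\ref{main}, gives a vector model with all the required properties. For every causal and invertible functional ARMA$(p,q)$ process $(X_n)$ and every $d$ there is a causal and invertible ARMA$(p,q)$ process $(\check X_n)$ on the span of the first $d$ principal components, driven by the projected noise, such that
\begin{equation}\label{intro}
\sum_{l>d}\lambda_l\ \le\ E\|X_n-\check X_n\|^2\ \le\ M\sum_{l>d}\lambda_l .
\end{equation}
Here the $\lambda_l$ are the eigenvalues of the covariance operator of $X_n$. The lower bound holds for every approximation with values in a $d$-dimensional subspace. The constant $M$ and the stability bounds of the vector model depend neither on $d$ nor on the noise. The operators need only be bounded, and the theorem holds for every closed subspace, with its projection error in place of the eigenvalue sum.

The freedom to choose the subspace has two consequences. Applied to an infinite-dimensional subspace, the theorem yields its own converse and so characterizes causal and invertible functional ARMA$(p,q)$ processes as limits of vector ones. Applied to the empirical principal components, it shows that a constrained least squares fit of a vector ARMA$(p,q)$ model is consistent, for i.i.d.\ noise, however fast $d$ grows. The conservative choice of $d$ recommended in \cite{kkw} is therefore not needed for this fit.

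The proof uses ideas from factorization and control theory. The autoregressive polynomial is found by minimizing residuals over a window of future times. This is related to the Schur complement proof of the operator Fej\'er--Riesz theorem by Dritschel and Woerdeman \cite{dw}, to receding horizon control \cite{grimm}, and to windowed least squares model reduction \cite{pc}. The moving average polynomial is then corrected by linear-quadratic stabilization (see Zabczyk \cite{zabczyk}). The point specific to our problem is that both steps can be carried out with an error controlled by the part of the impulse response that leaves the subspace, and without raising either order.

Section~\ref{s2} fixes the notation. Section~\ref{s3} contains the counterexample, the main theorem and the characterization. In Section~\ref{s4} we bound the prediction error of the vector model, and in Section~\ref{s5} we fit the model to data. Section~\ref{s6} concludes.

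\section{Methodology}\label{s2}

Let $H$ be a real separable Hilbert space of infinite dimension, for instance $L^2([0,1])$. All operators are linear and bounded, and $\|\cdot\|$ denotes both the norm of $H$ and the operator norm. Random elements are centered and square integrable, and stationarity is meant in the second order sense. \emph{White noise} (WN) is a sequence $(\eps_n)_{n\in\Z}$ with a common, possibly degenerate, covariance operator $C_\eps$ and vanishing cross-covariance operators. It is \emph{strong white noise} (SWN) if it is i.i.d. For background see Bosq \cite{bosq}.

For a stationary process $(X_n)$ let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of its covariance operator $C_X$, with orthonormal eigenfunctions $\nu_l$. We identify $V_d=\spn\{\nu_1,\dots,\nu_d\}$ with $\R^d$ through the scores $\langle\cdot,\nu_l\rangle$. For a closed subspace $V$ we write $P$ for the orthogonal projection on $V$, and put
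\[
P^\perp=I-P,\qquad \tau(V)=E\|P^\perp X_0\|^2 .
\]
The minimum of $\tau(V)$ over all $d$-dimensional subspaces is $\tau(V_d)=\sum_{l>d}\lambda_l$.

For a power series $A(z)=\sum_{j\ge0}[A]_jz^j$ with operator coefficients and $r\ge1$ we use the submultiplicative norm
\[
|A|_r=\sum_{j\ge0}r^j\|[A]_j\| .
\]
If $A(0)=I$, then $A^{-1}$ is the inverse formal power series. A power series acts on sequences by $(Au)_k=\sum_{j\ge0}[A]_ju_{k-j}$, whenever these sums are defined. With $\|u\|_2^2=\sum_k\|u_k\|^2$ we have
\begin{equation}\label{young}
\|Au\|_2\le|A|_1\|u\|_2 .
\end{equation}
For $x\in H$ we write $Ax$ for the impulse response $([A]_jx)_{j\ge0}$, extended by zero to $j<0$. For processes we use the backshift operator $B$. If $(\eps_n)$ is WN and $|A|_1<\infty$, then
\begin{equation}\label{iso}
E\|A(B)\eps_n\|^2=\sum_{j\ge0}E\|[A]_j\eps_0\|^2 .
\end{equation}

\begin{definition}
For $m\in\N_0$ and $r,K\ge1$ let $\cA_m(H;r,K)$ be the set of polynomials $A$ of degree at most $m$, with coefficients acting on $H$, such that
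\[
A(0)=I,\qquad |A|_r\le K,\qquad |A^{-1}|_r\le K .
\]
\end{definition}

A polynomial of degree at most $m$ with $A(0)=I$ lies in this class for some $K$ if and only if $A(z)$ is invertible for all complex $|z|\le r$. On $\R^d$ this means that $\det A(z)$ has no root with $|z|\le r$.

The following lemma is a quantitative form of an argument of Datko \cite{datko}. Like the results of Section~\ref{s32}, it holds on every real Hilbert space, separable or not.

\begin{lemma}\label{datko}
For all $m$ and $K$ there are $r'>1$ and $K'$ with the following property. If $A$ has degree at most $m$, $A(0)=I$, $|A|_1\le K$ and $\|A^{-1}x\|_2\le K\|x\|$ for all $x$, then $A\in\cA_m(H;r',K')$. In particular,
\[
\cA_m(H;r,K)\subseteq\cA_m(H;rr',K'),\qquad r\ge1 .
\]
\end{lemma}

\begin{proof}
We may assume $m\ge1$. Given $w=(y_{-m},\dots,y_{-1})\in H^m$, put $y_k=0$ for $k<-m$ and define $y_k$ for $k\ge0$ by $(Ay)_k=0$. The companion operator $T$ maps $w$ to $(y_{-m+1},\dots,y_0)$. The sequence $Ay$ has at most $m$ nonzero terms and norm at most $K\|w\|$. Thus $y$ is a sum of $m$ shifted impulse responses of $A^{-1}$, and $\|y\|_2\le\sqrt m K^2\|w\|$. With $a=m^2K^4$ we obtain
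\[
\|w\|^2\le f(w):=\sum_{j\ge0}\|T^jw\|^2\le a\|w\|^2 .
\]
Hence $f(Tw)=f(w)-\|w\|^2\le(1-1/a)f(w)$, so that $\|T^j\|^2\le a(1-1/a)^j$. Since $[A^{-1}]_jx$ is the last entry of $T^j(0,\dots,0,x)$, the first claim holds with $r'=1+1/(2a)$. For the second, apply the first to $A(rz)$.
\end{proof}

\section{Functional ARMA processes and their vector models}\label{s3}

Let $(\eps_n)$ be WN in $H$. The functional ARMA$(p,q)$ equations are
\begin{equation}\label{arma}
\phi(B)X_n=\theta(B)\eps_n,\qquad
\phi(z)=I-\sum_{i=1}^p\phi_iz^i,\quad \theta(z)=I+\sum_{j=1}^q\theta_jz^j .
\end{equation}
The leading coefficients may vanish. We call the model \emph{causal} if $|\phi^{-1}|_1<\infty$ and \emph{invertible} if $|\theta^{-1}|_1<\infty$. By the proof of Lemma~\ref{datko}, causality means that some power of the companion operator has norm less than one, which is Assumption~3.7 of \cite{kkw}. The unique stationary solution is then
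\[
X_n=\psi(B)\eps_n,\qquad \psi=\phi^{-1}\theta .
\]
By Lemma~\ref{datko}, every causal and invertible model satisfies
\begin{equation}\label{class}
\phi\in\cA_p(H;r,K),\qquad\theta\in\cA_q(H;r,K)
\end{equation}
for some $r>1$ and $K$.

\subsection{The truncated model}\label{s31}

With $P$ the projection on $V_d$, the vector model of \cite{kkw} is
\begin{equation}\label{trunc}
Y_n=\sum_{i=1}^pP\phi_iY_{n-i}+P\eps_n+\sum_{j=1}^qP\theta_jP\eps_{n-j},\qquad Y_n\in V_d .
\end{equation}

\begin{proposition}\label{counter}
There are a causal functional {\rm AR}$(2)$ process and a causal and invertible functional {\rm ARMA}$(1,1)$ process, both with injective $C_\eps$ and simple eigenvalues $\lambda_l$, for which \eqref{trunc} has no stationary solution for any $d\in\N$.
\end{proposition}

\begin{proof}
Write $H$ as an orthogonal sum of planes $H_k$, $k\in\N$, with orthonormal bases $e_k,e_k'$. Let $\phi$ and $\theta$ act on all planes by the same $2\times2$ matrices, and let $C_\eps$ act on $H_k$ as $2^{-k}\Sigma$.

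For the AR$(2)$ process take $\Sigma=I$ and
\[
\phi(z)=\begin{pmatrix}1+z^2&-2z\\-z/2&1\end{pmatrix},\qquad\text{so that}\qquad
\psi(z)=\begin{pmatrix}1&2z\\z/2&1+z^2\end{pmatrix}.
\]
Then $C_X$ acts on $H_k$ as $2^{-k}\operatorname{diag}(5,9/4)$. For the ARMA$(1,1)$ process take
\[
T=\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad \phi_1=T,\qquad\theta_1=-\tfrac23T,\qquad
\Sigma=\begin{pmatrix}6&-1\\-1&1\end{pmatrix}.
\]
Since $T^2=0$, this model is causal and invertible with $\psi(z)=I+Tz/3$. Here $C_X$ acts on $H_k$ as $2^{-k}(\Sigma+T\Sigma T^\top/9)=2^{-k}\operatorname{diag}(7,2)$.

In both cases the ratio of the second diagonal entry to the first lies in $(1/4,1/2)$. The eigenvalues are therefore simple, and the ordered eigenfunctions are $e_1,e_2,e_1',e_3,e_2',e_4,\dots$. For every $d$ there is thus some $k$ with $e_k\in V_d$ and $e_k'\perp V_d$. With $y_n=\langle Y_n,e_k\rangle$ and $\eta_n=\langle\eps_n,e_k\rangle$, equation \eqref{trunc} gives
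\[
y_n+y_{n-2}=\eta_n\qquad\text{and}\qquad y_n-y_{n-1}=\eta_n-\tfrac23\eta_{n-1},
\]
respectively. Each equation has an autoregressive unit root that is not cancelled. The spectral measure of a stationary solution would have infinite mass near this root, which is impossible.
\end{proof}

\begin{remark}
The step that fails in \cite{kkw} is the inequality $\|(P\phi_1P)^j\|\le\|\phi_1^j\|$. Compressions of an operator can have spurious eigenvalues, as is well known in spectral approximation \cite{pokrzywa}. If the first row of the AR$(2)$ polynomial above is replaced by $(1+2z^2,-4z)$, the same proof gives an explosive truncation for every $d$.

Truncation does preserve causality if $\sum_i\|\phi_i\|<1$. If the $\phi_i$ are compact and $C_X$ is injective, it does so for all large $d$, because then $P\phi_iP\to\phi_i$ in norm. However, no norm bound determines how large $d$ has to be. By keeping the dynamics on a single plane and adjusting the other noise variances, one obtains a counterexample with operators of rank at most two for any prescribed $d$.
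\end{remark}

\subsection{A causal and invertible vector ARMA$(p,q)$ model}\label{s32}

We now state the main result.

\begin{theorem}\label{main}
For all $p,q\in\N_0$ and $r,K\ge1$ there is a constant $M=M(p,q,r,K)$ with the following property. Let $\phi$ and $\theta$ be as in \eqref{arma}, with $\phi\in\cA_p(H;r,K)$ and $|\theta|_r\le K$, and let $V$ be a closed subspace of $H$.
\begin{enumerate}
\item[(i)] There are $\Phi\in\cA_p(V;r,M)$ and a polynomial $\Theta$ on $V$ of degree at most $q$, with $\Theta(0)=I$ and $|\Theta|_r\le M$, such that for every WN $(\eps_n)$ the stationary solutions of \eqref{arma} and of
\begin{equation}\label{reduced}
\Phi(B)\check X_n=\Theta(B)P\eps_n
\end{equation}
satisfy
\begin{equation}\label{quasi}
E\|X_n-\check X_n\|^2\le M\,\tau(V).
\end{equation}
\item[(ii)] If $\theta\in\cA_q(H;r,K)$, then (i) holds with $\Theta\in\cA_q(V;r,M)$.
\end{enumerate}
\end{theorem}

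For $V=V_d$ we obtain \eqref{intro}. The radius $r$ is the same in the hypothesis and in the conclusion, so the reduction creates no roots in the given disc.

The proof rests on two lemmas. The first provides the autoregressive polynomial. Its residuals are bounded by finitely many present and future residuals of $\phi$.

\begin{lemma}\label{arlemma}
There are $J\in\N_0$ and $K_1$, depending only on $p$ and $K$, with the following property. For every $\phi\in\cA_p(H;r,K)$ and every closed subspace $V$ there is $\Phi\in\cA_p(V;r,K_1)$ such that every $V$-valued sequence $u$ satisfies
\begin{equation}\label{window}
\|(\Phi u)_j\|^2\le\sum_{k=0}^Jr^{2k}\|(\phi u)_{j+k}\|^2,\qquad j\in\Z .
\end{equation}
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. Replacing $\phi(z)$ by $\phi(rz)$ and $u_k$ by $r^ku_k$, we may assume $r=1$. For a $V$-valued sequence $u$ write $s_k=(u_{k-p},\dots,u_{k-1})\in V^p$.

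\emph{Step 1: Construction.} For $J\in\N_0\cup\{\infty\}$ define
\[
f_J(s_0,u_0)=\inf_{u_1,u_2,\ldots\in V}\ \sum_{k=0}^J\|(\phi u)_k\|^2 .
\]
This is the squared distance of a linear image of $(s_0,u_0)$ from a fixed linear subspace, and hence a quadratic form on $V^{p+1}$. Using the continuation $u_1=u_2=\dots=0$ for the last inequality, we have
\[
\|(\phi u)_0\|^2\le f_J(s_0,u_0)\le f_\infty(s_0,u_0)\le K^2\|(s_0,u_0)\|^2 .
\]
Therefore
\[
f_J(s_0,u_0)=\langle S_Ju_0,u_0\rangle+2\langle T_Js_0,u_0\rangle+f_J(s_0,0)
\]
with $I\le S_J\le K^2I$ and $\|T_J\|\le K^2$. Define a polynomial $\Phi^{(J)}$ of degree at most $p$ by $(\Phi^{(J)}u)_0=u_0+S_J^{-1}T_Js_0$. Then $\Phi^{(J)}(0)=I$ and $|\Phi^{(J)}|_1\le1+pK^2$. Completing the square gives
\begin{equation}\label{square}
f_J(s_0,u_0)=\|S_J^{1/2}(\Phi^{(J)}u)_0\|^2+g_J(s_0),\qquad g_J(s)=\min_{v\in V}f_J(s,v)\ge0 .
\end{equation}
As $S_J\ge I$, the polynomial $\Phi^{(J)}$ satisfies \eqref{window}. It remains to bound its inverse for a suitable finite $J$.

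\emph{Step 2: The infinite window.} By definition, $f_\infty(s_k,u_k)=\|(\phi u)_k\|^2+g_\infty(s_{k+1})$. We combine this with \eqref{square} and sum over $k$. If $u_k=0$ for $k<0$, the result is
\[
\sum_{k=0}^n\|(\phi u)_k\|^2+g_\infty(s_{n+1})=\sum_{k=0}^n\|S_\infty^{1/2}(\Phi^{(\infty)}u)_k\|^2,\qquad n\ge0 .
\]
For the impulse response $u=(\Phi^{(\infty)})^{-1}v$ with $v\in V$, the right-hand side equals $\langle S_\infty v,v\rangle$. Thus $\|\phi u\|_2\le K\|v\|$, and $\|u\|_2\le K^2\|v\|$ by \eqref{young}. Lemma~\ref{datko} yields $|(\Phi^{(\infty)})^{-1}|_1\le K_0$, where $K_0$ depends only on $p$ and $K$.

\emph{Step 3: A finite window suffices.} Let $J=mp$ with $m\in\N$, and let $\|(s_0,u_0)\|=1$. In the definition of $f_J$ we need only consider continuations with $\sum_{k=0}^J\|(\phi u)_k\|^2\le K^2$. Take one of them and put $u_k=0$ for $k<-p$. Then also $\sum_{k<0}\|(\phi u)_k\|^2\le K^2$. Since $u=\phi^{-1}(\phi u)$ and $\phi^{-1}$ is one-sided, we get $\sum_{k\le J}\|u_k\|^2\le2K^4$. Hence there is $l\in\{p,2p,\dots,mp\}$ with $\|s_{l+1}\|^2\le2K^4/m$.

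Now replace $u_k$ by zero for all $k>l$. The residuals $(\phi u)_k$ with $k\le l$ do not change. Those with $k>l$ now depend only on $s_{l+1}$, and their squared norms sum to at most $K^2\|s_{l+1}\|^2$. This proves
\[
0\le f_\infty(s_0,u_0)-f_J(s_0,u_0)\le2K^6/m .
\]
Consequently $\|S_J-S_\infty\|$ and $\|T_J-T_\infty\|$ are at most $2K^6/m$, and
\[
|\Phi^{(J)}-\Phi^{(\infty)}|_1\le2p(1+K^2)K^6/m .
\]
Choose $m$ so that this is at most $1/(2K_0)$. A Neumann series gives $|(\Phi^{(J)})^{-1}|_1\le2K_0$, and we take $\Phi=\Phi^{(J)}$.
\end{proof}

Note that $\Phi^{(0)}$ is the truncated polynomial $P\phi|_V$ of \eqref{trunc}. Truncation thus corresponds to the shortest possible window.

The second lemma makes a polynomial stable by a correction that has the same degree and factors through a given operator $N$.

\begin{lemma}\label{malemma}
Let $A$ be a polynomial on $V$ of degree at most $q$ with $A(0)=I$, and let $N$ be an operator on $V$. Suppose that
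\begin{equation}\label{bezout}
UA+WN=I
\end{equation}
for power series $U$ and $W$, and that $|A|_r,|U|_r,|W|_r,\|N\|\le K$. Then there is a polynomial $G$ of degree at most $q$ with
\[
G(0)=0,\qquad|G|_r\le K_2,\qquad A+GN\in\cA_q(V;r,K_2),
\]
where $K_2$ depends only on $q$ and $K$.
\end{lemma}

\begin{proof}
We may assume $q\ge1$ and, after rescaling $z$, that $r=1$. Let $A^\dagger$ denote the series with coefficients $[A]_j^*$. Then \eqref{bezout} reads $A^\dagger U^\dagger+N^*W^\dagger=I$.

Given initial values $s=(y_{-q},\dots,y_{-1})\in V^q$, consider all pairs of square summable $V$-valued sequences $y^+=(y_k)_{k\ge0}$ and $b=(b_k)_{k\ge0}$ such that
\begin{equation}\label{control}
(A^\dagger y)_k+N^*b_k=0,\qquad k\ge0 .
\end{equation}
This condition says that $A^\dagger y^++N^*b=w$, where $w_k=-\sum_{j>k}[A]_j^*y_{k-j}$ for $k\ge0$. We have $\|w\|_2\le K\|s\|$, and $(y^+,b)=(U^\dagger w,W^\dagger w)$ is a solution. The solutions form a closed affine subspace whose direction does not depend on $s$. There is hence a unique solution of minimal norm. It depends linearly on $s$ and satisfies
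\begin{equation}\label{cost}
\|y^+\|_2^2+\|b\|_2^2\le2K^4\|s\|^2 .
\end{equation}
In particular $b_0=\sum_{j=1}^qG_j^*y_{-j}$ for operators $G_j$ with $\|G_j\|\le\sqrt2K^2$. Put $G(z)=\sum_{j=1}^qG_jz^j$ and $\Theta=A+GN$.

The part of the minimal solution from time $k$ onwards is the minimal solution for the initial values $(y_{k-q},\dots,y_{k-1})$, since otherwise it could be replaced by a smaller one. Thus $b_k=(G^\dagger y)_k$ for all $k\ge0$, and \eqref{control} becomes $(\Theta^\dagger y)_k=0$. For $s=(0,\dots,0,v)$ this means $y_k=[(\Theta^\dagger)^{-1}]_{k+1}v$. By \eqref{cost},
\[
\|(\Theta^\dagger)^{-1}v\|_2^2\le(1+2K^4)\|v\|^2 .
\]
Lemma~\ref{datko} now bounds $|(\Theta^\dagger)^{-1}|_1=|\Theta^{-1}|_1$ in terms of $q$ and $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We write $c$ for constants that depend only on $p,q,r,K$. Note that $|\psi|_r\le K^2$. Define the nonnegative operator $N$ on $V$ by
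\[
\|Nv\|=\|P^\perp\psi v\|_2,\qquad v\in V .
\]
It measures how much of the impulse response of $v$ leaves $V$, and $\|N\|\le K^2$.

\emph{Step 1: A first moving average polynomial.} Let $\Phi$ and $J$ be given by Lemma~\ref{arlemma}. Let $A$ consist of the terms of degree at most $q$ of the series $\Phi P\psi|_V$. Then $A(0)=I$ and $|A|_r\le c$.

For $v\in V$ put $u=P\psi v$. Since $\phi\psi=\theta$ has degree at most $q$, we have $(\phi u)_k=-(\phi P^\perp\psi v)_k$ for all $k>q$. The right-hand side of \eqref{window} involves no residual earlier than time $j$. Therefore
\[
\|(\Phi P\psi-A)v\|_2^2=\sum_{j>q}\|(\Phi u)_j\|^2
\le(J+1)r^{2J}\sum_{k>q}\|(\phi u)_k\|^2\le c\|Nv\|^2 .
\]
From $\psi v-\Phi^{-1}Av=P^\perp\psi v+\Phi^{-1}(\Phi P\psi-A)v$ we conclude that
\begin{equation}\label{leak}
\|\psi v-\Phi^{-1}\Theta v\|_2\le c\|Nv\|,\qquad v\in V,
\end{equation}
holds for $\Theta=A$. This is our choice in part (i).

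\emph{Step 2: Invertibility.} Assume $\theta\in\cA_q(H;r,K)$, so that $|\psi^{-1}|_r\le K^2$. Consider the following power series on $V$:
\[
D=P\psi^{-1}\Phi^{-1}A-I=P\psi^{-1}\big(\Phi^{-1}A-\psi|_V\big).
\]
By Step 1, $\|[D]_jv\|\le\|Dv\|_2\le c\|Nv\|$ for all $j$ and $v$. Hence $[D]_j=D_j'N$ with $\|D_j'\|\le c$: define $D_j'$ by this identity on the range of $N$, extend it by continuity, and set it to zero on the orthogonal complement.

Lemma~\ref{datko}, applied to $\theta$ and $\Phi$, shows that $|D|_{\bar r}\le c$ for some $\bar r>r$ depending only on $p,q,r,K$. So there is $m\le c$ such that $D''(z)=\sum_{j>m}[D]_jz^j$ satisfies $|D''|_r\le1/2$. With $D'(z)=\sum_{j\le m}D_j'z^j$ we have $|D'|_r\le c$ and
\[
P\psi^{-1}\Phi^{-1}A-D'N=I+D'' .
\]
Multiplying from the left by $(I+D'')^{-1}$ gives \eqref{bezout} with $|U|_r,|W|_r\le c$. Lemma~\ref{malemma} provides $\Theta=A+GN\in\cA_q(V;r,c)$ with $|G|_r\le c$. Since $\|\Phi^{-1}GNv\|_2\le c\|Nv\|$, the bound \eqref{leak} holds for this $\Theta$ as well.

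\emph{Step 3: The error.} Let $x\in H$. As $\psi(0)=I$, we have $\|P^\perp x\|\le\|P^\perp\psi x\|_2$, and therefore
\[
\|NPx\|\le\|P^\perp\psi x\|_2+K^2\|P^\perp x\|\le(1+K^2)\|P^\perp\psi x\|_2 .
\]
Together with \eqref{leak} this gives
\[
\|\psi x-\Phi^{-1}\Theta Px\|_2\le K^2\|P^\perp x\|+c\|NPx\|\le c\|P^\perp\psi x\|_2 .
\]
We put $x=\eps_0$, square and take expectations. By \eqref{iso} the result is \eqref{quasi}.
\end{proof}

\subsection{Limits of vector ARMA$(p,q)$ processes}\label{s33}

Theorem~\ref{main} leads to a description of functional ARMA processes in finite-dimensional terms. Weak limits of stable polynomials need not be stable, so for the converse direction we first pass to a larger space and then reduce back to $H$.

\begin{theorem}\label{limit}
For a stationary process $(X_n)$ in $H$ the following are equivalent.
\begin{enumerate}
\item[(i)] $(X_n)$ is a causal and invertible functional {\rm ARMA}$(p,q)$ process.
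\item[(ii)] There is $K$, and for each $m\in\N$ there are a finite-dimensional subspace $V^m$, polynomials $\Phi^m\in\cA_p(V^m;1,K)$ and $\Theta^m\in\cA_q(V^m;1,K)$, and WN $(\eps^m_n)$ in $V^m$, such that the stationary solutions of $\Phi^m(B)X^m_n=\Theta^m(B)\eps^m_n$ satisfy $E\|X_n^m-X_n\|^2\to0$ as $m\to\infty$, for every $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{main}, applied to the spaces $V_d$, shows that (i) implies (ii).

Assume (ii). Extend $\Phi^m$ and $\Theta^m$ to $H$ by the constant polynomial $I$ on $(V^m)^\perp$. Fix a free ultrafilter $\cU$ on $\N$, and let $\wt H$ be the ultrapower of $H$. This is the Hilbert space of bounded sequences $(x^m)$ in $H$ with inner product $\lim_\cU\langle x^m,y^m\rangle$, modulo sequences of norm zero. It contains $H$ as the closed subspace of constant sequences.

A bounded sequence of operators on $H$ acts termwise on $\wt H$. This action respects sums and products, and its norm is the $\cU$-limit of the norms. The sequences $(\Phi^m)$ and $(\Theta^m)$ therefore define $\wt\phi\in\cA_p(\wt H;1,K)$ and $\wt\theta\in\cA_q(\wt H;1,K)$. Put
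\[
\wt\eps_n=(\wt\theta^{-1}\wt\phi)(B)X_n .
\]
This process is stationary, takes values in a separable subspace of $\wt H$, and satisfies $\wt\phi(B)X_n=\wt\theta(B)\wt\eps_n$.

We show that it is WN. Let $x=(x^m)\in\wt H$, put $a_j^m=[(\Theta^m)^{-1}\Phi^m]_j^*x^m$, and let $a_j\in H$ be the weak limit of $a_j^m$ along $\cU$. Then
\[
\langle\eps_n^m,x^m\rangle=\sum_{j\ge0}\langle X^m_{n-j},a_j^m\rangle,\qquad
\langle\wt\eps_n,x\rangle=\sum_{j\ge0}\langle X_{n-j},a_j\rangle .
\]
By Lemma~\ref{datko} the $L^2$-norms of the terms decay geometrically in $j$, uniformly in $m$. The $L^2$-distance between the $j$-th terms is at most
\[
\|a_j^m\|\big(E\|X^m_{n-j}-X_{n-j}\|^2\big)^{1/2}+\|C_X^{1/2}(a_j^m-a_j)\| .
\]
This tends to zero along $\cU$, because $C_X^{1/2}$ is compact. Hence $\langle\eps_n^m,x^m\rangle\to\langle\wt\eps_n,x\rangle$ in $L^2$ along $\cU$. It follows that $E\langle\wt\eps_n,x\rangle\langle\wt\eps_k,y\rangle=0$ for $n\ne k$ and all $x,y\in\wt H$.

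Thus $(X_n)$ is a causal and invertible ARMA$(p,q)$ process in $\wt H$. We apply Theorem~\ref{main}(ii) in $\wt H$ with $V=H$. Since $\tau(H)=0$, we get $X_n=\check X_n$, which proves (i).
\end{proof}

\begin{remark}
The common bound $K$ cannot be omitted. Let $(y_n)$ be a causal scalar AR$(2)$ process that is not AR$(1)$, and let $e_1,e_2$ be orthonormal. For $\delta>0$ the process $y_ne_1+\delta y_{n-1}e_2$ is a causal AR$(1)$ process, with a coefficient of norm of order $1/\delta$. Its limit as $\delta\to0$ is not AR$(1)$. With $V=\spn\{e_1\}$, the same example shows that the factor in \eqref{quasi} must depend on $K$.
\end{remark}

\section{Prediction with the vector model}\label{s4}

Consider a causal and invertible model \eqref{reduced} on $V$, and put $\Psi=\Phi^{-1}\Theta$. From observations $X_1,\dots,X_n$ we compute residuals $e_1,\dots,e_n\in V$ by the recursion
\begin{equation}\label{resid}
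\Theta(B)e_t=\Phi(B)PX_t,\qquad t=1,\dots,n,
\end{equation}
in which all values at times $t\le0$ are set to zero. Continuing the recursion with zero future residuals gives the usual $h$-step forecast
\begin{equation}\label{forecast}
\wt X_{n+h}=\sum_{t=1}^n[\Psi]_{n+h-t}\,e_t .
\end{equation}

We compare it with the functional best linear predictor. Let $\sigma^2_{n,h}$ be the infimum of $E\|X_{n+h}-\sum_{t=1}^ng_tX_t\|^2$ over all operators $g_1,\dots,g_n$ on $H$. Since $\eps_{n+1},\dots,\eps_{n+h}$ are uncorrelated with the observations,
\begin{equation}\label{sigma}
\sigma_{n,h}^2\ge\sigma_h^2:=\sum_{j<h}E\|[\psi]_j\eps_0\|^2 .
\end{equation}

\begin{theorem}\label{pred}
Assume \eqref{class} with $r>1$, and let $\Phi$ and $\Theta$ be given by Theorem~\ref{main}(ii) for $V=V_d$. Then for all $d,n,h\in\N$,
\[
E\|X_{n+h}-\wt X_{n+h}\|^2\le\sigma_{n,h}^2+c\Big(\sum_{l>d}\lambda_l+r^{-2n}E\|X_0\|^2\Big),
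\]
where $c$ depends only on $p,q,r,K$.
\end{theorem}

We first prove a bound for arbitrary stable models on $V$, which is also needed in Section~\ref{s5}.

\begin{lemma}\label{predlemma}
Let $(X_n)$ be causal, let $\Phi\in\cA_p(V;r,K_*)$ and $\Theta\in\cA_q(V;r,K_*)$, and let $(\check X_n)$ be the stationary solution of \eqref{reduced}. Then
\[
E\|X_{n+h}-\wt X_{n+h}\|^2\le\sigma_h^2+6K_*^8\big(E\|X_0-\check X_0\|^2+r^{-2n}E\|X_0\|^2\big).
\]
If the forecast is computed from the infinite past, the last term can be omitted.
\end{lemma}

\begin{proof}
Put $F_h(z)=\big(\sum_{j\ge0}[\Psi]_{j+h}z^j\big)\Psi^{-1}(z)$. Then $|F_h|_r\le K_*^4$, and
\[
\wt X_{n+h}=\sum_{j<n}[F_h]_jPX_{n-j},\qquad
F_h(B)\check X_n=\sum_{j\ge h}[\Psi]_jP\eps_{n+h-j}.
\]
Hence $X_{n+h}-\wt X_{n+h}$ is the sum of $\sum_{j<h}[\psi]_j\eps_{n+h-j}$ and the uncorrelated remainder
\[
\sum_{j\ge h}[\psi-\Psi P]_j\eps_{n+h-j}+F_h(B)(\check X_n-PX_n)+\sum_{j\ge n}[F_h]_jPX_{n-j}.
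\]
By \eqref{iso} the first of these terms has second moment at most $E\|X_0-\check X_0\|^2$. By Minkowski's inequality the other two have second moments at most $K_*^8E\|X_0-\check X_0\|^2$ and $K_*^8r^{-2n}E\|X_0\|^2$. The third term is absent for the infinite past.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pred}]
Apply Lemma~\ref{predlemma} with $K_*=M$, and use \eqref{quasi} and \eqref{sigma}.
\end{proof}

\begin{remark}
The bounds in Section~4.3 of \cite{kkw} are not affected by Proposition~\ref{counter}. They concern the unrestricted linear predictor from the scores, which has $n$ coefficient matrices, and they assume that the functional best linear predictor is given by bounded operators. Theorem~\ref{pred} assumes invertibility instead, and its predictor is determined for all $n$ and $h$ by the same $p+q$ matrices.
\end{remark}

\section{Fitting the vector model}\label{s5}

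In applications both the operators and the principal components are unknown. The uniform bounds in Theorem~\ref{main} allow us to restrict the fit to a stability class that does not change with $d$. Fix $r>1$ and $K_*\ge1$.

\medskip
\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item[(1)] Compute the ordered eigenpairs $(\wh\lambda_l,\wh\nu_l)$ of $n^{-1}\sum_{t=1}^n\langle X_t,\cdot\rangle X_t$. Let $\wh P$ be the projection on $\wh V_d=\spn\{\wh\nu_1,\dots,\wh\nu_d\}$.
\item[(2)] Choose $\wh\Phi\in\cA_p(\wh V_d;r,K_*)$ and $\wh\Theta\in\cA_q(\wh V_d;r,K_*)$ to minimize the sum of squares $\sum_{t=1}^n\|e_t\|^2$ of the residuals \eqref{resid}.
\item[(3)] Predict one step ahead with the filter $\wh F_{n,d}=(I-\wh\Theta^{-1}\wh\Phi)\wh P$.
\end{enumerate}

The set in (2) is compact and the criterion is continuous, so a minimizer exists. All choices are taken to be measurable. For a deterministic series $F$ with $F(0)=0$ and $|F|_1<\infty$ define the excess prediction error
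\[
\cE(F)=E\|X_0-F(B)X_0\|^2-E\|\eps_0\|^2 .
\]
Thus $\cE(\wh F_{n,d})$ is the excess error of the fitted predictor on an independent copy of the process. For $\alpha>1$ put
\[
\varrho_n=\sum_{l=1}^n(nl^\alpha)^{-\alpha/(\alpha+1)} .
\]
This is of order $\max\{n^{-\alpha/(\alpha+1)},n^{1-\alpha}\}$, with an additional factor $\log n$ if $\alpha^2=\alpha+1$. It is always at least $\max\{n^{-1},n^{1-\alpha}\}$.

\begin{theorem}\label{fit}
Let $(\eps_n)$ be SWN, assume \eqref{class} with the $r>1$ of Algorithm~1, and let $K_*\ge M(p,q,r,K)$. There are a constant $c=c(p,q,r,K)$ and random variables $\zeta_n\ge0$ such that, simultaneously for all $d\in\N$,
\begin{equation}\label{oracle}
\cE(\wh F_{n,d})\le c\sum_{l>d}\wh\lambda_l+\zeta_n ,
\end{equation}
and such that the following holds.
\begin{enumerate}
\item[(i)] $E\zeta_n\to0$, and $E\,\cE(\wh F_{n,d_n})\to0$ for every sequence $d_n\to\infty$.
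\item[(ii)] Suppose that $\lambda_l\le Ll^{-\alpha}$ for all $l$, where $\alpha>1$, and that $E\langle\eps_0,x\rangle^4\le\kappa(E\langle\eps_0,x\rangle^2)^2$ for all $x\in H$, where $\kappa\ge1$. Then for all $n$ and $d$,
\[
E\,\cE(\wh F_{n,d})\le c'(d^{1-\alpha}+\varrho_n),
\]
where $c'$ depends only on $p,q,r,K,K_*,L,\alpha,\kappa$.
\end{enumerate}
\end{theorem}

Since \eqref{oracle} holds for all $d$ at once, it covers data-dependent choices such as the cumulative percentage of variance rule. None of its terms increases with $d$. In (ii) the choice $d=n$ gives the rate $\varrho_n$ without knowledge of $\alpha$.

For the proof we write all filters in terms of the noise. Let $Z_t=(r^{-j}\eps_{t-j})_{j\ge0}$, a random element of $\ell^2(H)$. For an operator $D:\ell^2(H)\to H$ put
\begin{gather*}
v(D)=E\|DZ_0\|^2,\qquad v_n(D)=\frac1n\sum_{t=1}^n\|DZ_{t-1}\|^2,\\
m_n(D)=\frac1n\sum_{t=1}^n\langle\eps_t,DZ_{t-1}\rangle .
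\end{gather*}
The next proof uses a separate regularization level for each output direction. This idea is known from operator learning with independent data; see \cite{jin} and, for related multiscale estimators, \cite{csa}.

\begin{lemma}\label{uniform}
Let $(\eps_n)$ be SWN and $R\ge1$, and put
\[
\xi_n=\sup_{\|D\|\le R}\Big\{|v_n(D)-v(D)|+2|m_n(D)|-\tfrac12v(D)\Big\}.
\]
Then $E\xi_n\to0$. Under the conditions of Theorem~\ref{fit}(ii) we have $E\xi_n\le c\varrho_n$, with $c$ depending only on $R,r,L,\alpha,\kappa$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the covariance operator of $Z_0$, let $\wh\Gamma$ be its empirical version based on $Z_0,\dots,Z_{n-1}$, and put $\Delta=\wh\Gamma-\Gamma$. With the nuclear norm $\|\cdot\|_{\mathcal N}$,
\[
0\le\xi_n\le R^2\|\Delta\|_{\mathcal N}+2R\Big\|\frac1n\sum_{t=1}^n\langle\eps_t,\cdot\rangle Z_{t-1}\Big\|_{\mathcal N}.
\]
Both operators are averages of centered, integrable, strictly stationary and ergodic sequences in separable Banach spaces. The mean ergodic theorem gives $E\xi_n\to0$.

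Now assume the conditions of (ii). Let $(\omega_l,b_l)$ be the ordered eigenpairs of $C_\eps$. Since $C_\eps\le C_X$, we have $\omega_l\le Ll^{-\alpha}$. The eigenvalues of $\Gamma$ are the numbers $r^{-2j}\omega_l$, with eigenvector $b_l$ placed in position $j$. At most $\sum_j(Lr^{-2j}/\mu)^{1/\alpha}\le c\mu^{-1/\alpha}$ of them exceed $\mu>0$. In decreasing order they therefore satisfy $\gamma_i\le ci^{-\alpha}$. Matrix entries below refer to these eigenvectors. Directions with eigenvalue zero do not contribute and are omitted.

\emph{The quadratic term.} We have $E\Delta_{ik}^2\le\kappa\gamma_i\gamma_k/n$. Indeed, the summands of $\Delta_{ik}$ are i.i.d.\ if the two eigenvectors have the same position $j$, and they are martingale differences otherwise. Put $\Lambda=D^*D$ and $\delta_i^2=\sum_{k\ge i}\Delta_{ik}^2$. Then $v(D)=\sum_i\gamma_i\Lambda_{ii}$ and $\sum_k\Lambda_{ik}^2\le R^2\Lambda_{ii}$. In $v_n(D)-v(D)=\tr(\Lambda\Delta)$ we separate the entries with $\min(i,k)\le n$ from the others and obtain
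\begin{align}
|v_n(D)-v(D)|&\le2R\sum_{i\le n}\Lambda_{ii}^{1/2}\delta_i+R^2\sum_{i>n}(\wh\Gamma_{ii}+\gamma_i)
\le\tfrac14v(D)+\xi_{n,1},\label{quad}\\
\xi_{n,1}&:=4R^2\sum_{i\le n}\delta_i^2/\gamma_i+R^2\sum_{i>n}(\wh\Gamma_{ii}+\gamma_i).\notag
\end{align}
Here $E\xi_{n,1}\le cn^{-1}\sum_{i\le n}i^{1-\alpha}\le c\varrho_n$, because $n^{-1}i^{1-\alpha}\le(ni^\alpha)^{-\alpha/(\alpha+1)}$ for $i\le n$.

\emph{The linear term.} Put $Y_l=n^{-1}\sum_t\langle\eps_t,b_l\rangle Z_{t-1}$, which has covariance operator $\omega_l\Gamma/n$, and $\mu_l=(nl^\alpha)^{-\alpha/(\alpha+1)}$. Then
\[
2|\langle D^*b_l,Y_l\rangle|\le\tfrac18\langle(\Gamma+\mu_lI)D^*b_l,D^*b_l\rangle+8\|(\Gamma+\mu_lI)^{-1/2}Y_l\|^2 .
\]
The components of $\eps_t$ along $b_1,\dots,b_n$ thus contribute at most $\frac18v(D)+\xi_{n,2}$ to $2|m_n(D)|$, where
\[
\xi_{n,2}=\sum_{l\le n}\big(R^2\mu_l+8\|(\Gamma+\mu_lI)^{-1/2}Y_l\|^2\big).
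\]
From $\tr(\Gamma(\Gamma+\mu I)^{-1})\le c\mu^{-1/\alpha}$ and $n^{-1}l^{-\alpha}\mu_l^{-1/\alpha}=\mu_l$ we get $E\xi_{n,2}\le c\varrho_n$. The remaining components contribute at most $\frac1{10}v_n(D)+\xi_{n,3}$, where
\[
\xi_{n,3}=\frac{10}n\sum_{t=1}^n\sum_{l>n}\langle\eps_t,b_l\rangle^2,\qquad E\xi_{n,3}\le cn^{1-\alpha}.
\]
By \eqref{quad}, $\frac1{10}v_n(D)\le\frac18v(D)+\xi_{n,1}$. Adding the bounds gives $\xi_n\le2\xi_{n,1}+\xi_{n,2}+\xi_{n,3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fit}]
Every filter $F=(I-\Theta^{-1}\Phi)\wh P$ admitted in Algorithm~1 satisfies $|I-F|_r\le K_*^2$. Put $R=K_*^2K^2$. Since $|(I-F)\psi|_r\le R$, we can write
\[
X_t-F(B)X_t=\eps_t+D_FZ_{t-1},\qquad\|D_F\|\le R,\qquad\cE(F)=v(D_F).
\]
By the definition of $\xi_n$,
\begin{equation}\label{twosided}
\tfrac12\cE(F)-\xi_n\le\frac1n\sum_{t=1}^n\big(\|X_t-F(B)X_t\|^2-\|\eps_t\|^2\big)\le\tfrac32\cE(F)+\xi_n .
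\end{equation}

Next we account for the zero initial values. The residuals \eqref{resid} satisfy
\[
\|e_t\|^2+\|\wh P^\perp X_t\|^2=\Big\|X_t-\sum_{j<t}[F]_jX_{t-j}\Big\|^2 .
\]
Let $\chi_t=\sum_{j\ge0}r^{-j}\|X_{t-j}\|$. The vector on the right and $X_t-F(B)X_t$ both have norm at most $K_*^2\chi_t$, and their difference has norm at most $K_*^2r^{-t}\chi_0$. The averages of their squared norms therefore differ by at most
\[
\eta_n=\frac{2K_*^4}n\sum_{t\ge1}r^{-t}\chi_0\chi_t .
\]
The expectation of $\eta_n$ is at most $E\|X_0\|^2/n$ times a constant depending on $r$ and $K_*$.

Apply Theorem~\ref{main}(ii) to the realized subspace $\wh V_d$. As $K_*\ge M$, the resulting model is admitted in Algorithm~1. By Lemma~\ref{predlemma} its one-step filter $F^*$ satisfies $\cE(F^*)\le c\,\tau(\wh V_d)$. The minimizing property of $\wh F_{n,d}$ and \eqref{twosided} give
\[
\cE(\wh F_{n,d})\le3\cE(F^*)+4\xi_n+4\eta_n\le3c\,\tau(\wh V_d)+4\xi_n+4\eta_n .
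\]
Finally, $\wh P^\perp X_t=DZ_t$ for an operator with $\|D\|\le R$ and $v(D)=\tau(\wh V_d)$. Let $\xi_n'$ be the variable $\xi_n$ computed from the noise shifted by one time step. Then
\begin{equation}\label{pca}
\tau(\wh V_d)\le\frac2n\sum_{t=1}^n\|\wh P^\perp X_t\|^2+2\xi_n'=2\sum_{l>d}\wh\lambda_l+2\xi_n' .
\end{equation}
This proves \eqref{oracle} with $\zeta_n=4\xi_n+4\eta_n+6c\,\xi_n'$. The subspace $\wh V_d$ has no larger empirical projection error than $V_d$, so $E\sum_{l>d}\wh\lambda_l\le\sum_{l>d}\lambda_l$. Parts (i) and (ii) now follow from Lemma~\ref{uniform}.
\end{proof}

\begin{remark}
Because the fitted model is causal, the bound extends to longer horizons. Freeze the fitted quantities and apply them to an independent copy of the process. The solution $\check X_t$ of the fitted equations \eqref{reduced} satisfies
\[
\wh PX_t-\check X_t=(\wh\Phi^{-1}\wh\Theta)(B)\,\wh PD_{\wh F_{n,d}}Z_{t-1},
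\]
so that $E\|X_t-\check X_t\|^2\le\tau(\wh V_d)+K_*^4\,\cE(\wh F_{n,d})$. By Lemma~\ref{predlemma} and \eqref{pca}, the excess error of the $h$-step forecast from the infinite past is at most a constant multiple of the right-hand side of \eqref{oracle}, uniformly in $h$.
\end{remark}

Two standard arguments show that restricting the fit to vector ARMA$(p,q)$ models costs nothing in the rate, apart from a possible logarithm at the single value $\alpha=(1+\sqrt5)/2$.

\begin{proposition}\label{lower}
Let $p+q\ge1$, $K\ge1+r$ and $\kappa\ge3$. For every estimator $\wh F$ of a linear prediction filter based on $X_1,\dots,X_n$, the supremum of $E\,\cE(\wh F)$ over the processes of Theorem~\ref{fit}(ii) is at least $c\max\{n^{-\alpha/(\alpha+1)},n^{1-\alpha}\}$, where $c=c(L,\alpha)>0$.
\end{proposition}

\begin{proof}
Take Gaussian SWN with eigenpairs $(\omega_l,b_l)$, where $\omega_l=2^{-1-\alpha}Ll^{-\alpha}$. Let $H_1$ and $H_2$ be spanned by disjoint sets of the $b_l$, and let $T$ be a contraction that maps $H_1$ into $H_2$ and vanishes on $H_1^\perp$. The process $X_t=\eps_t+T\eps_{t-1}=TX_{t-1}+\eps_t$ is both MA$(1)$ and AR$(1)$. It belongs to the class, since Weyl's inequality gives $\lambda_{2l-1}\le2\omega_l$. By \eqref{iso}, $\cE(F)\ge E\|([F]_1-T)\eps_0\|^2$.

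Let $x_t$ be the component of $\eps_t$ in $H_1$. If we also reveal $x_0$, the information about $T$ consists of the $n$ i.i.d.\ inputs $x_0,\dots,x_{n-1}$ and the responses $Tx_{t-1}$ observed with independent Gaussian errors.

First let $k=\lceil n^{1/(\alpha+1)}\rceil$ and $T=k^{-1/2}\sum_{l=k+1}^{2k}\pm\langle b_l,\cdot\rangle b_1$. Two laws that differ in one sign have Kullback--Leibler divergence at most $2nk^{-1-\alpha}\le2$. By Assouad's lemma \cite[Theorem~2.12]{tsybakov}, every estimator of the signs makes, in the worst case, an expected number of errors of at least a constant times $k$. For the signs of the entries of $[\wh F]_1$, each error costs at least $\omega_{2k}/k$. This gives the first bound.

Next let $H_1=\spn\{b_1,\dots,b_{2n}\}$ and $H_2=\spn\{b_{2n+1},\dots,b_{4n}\}$, and draw $T$ uniformly from the isometries of $H_1$ onto $H_2$. Given the inputs and their exact images, the restriction of $T$ to the $n$-dimensional orthogonal complement of the inputs in $H_1$ has a symmetric law. The Bayes risk is therefore at least $n\omega_{2n}$, which gives the second bound.
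\end{proof}

\section{Conclusions}\label{s6}

Truncating the operators of a causal functional ARMA$(p,q)$ process can destroy stationarity in every dimension. The idea in \cite{kkw} of working with a vector model of the same orders is nevertheless sound. On every subspace there is such a model that inherits causality and invertibility with uniform bounds, and whose error is at most a constant multiple of the unavoidable projection error. Approximation by uniformly causal and invertible vector models even characterizes the causal and invertible functional processes.

For prediction, the same $p+q$ matrices serve all horizons. With i.i.d.\ noise they can be fitted by least squares under a stability constraint, and the resulting error bound does not grow with the number of principal components.

Some practical questions remain. We have not optimized the constant $M$, and Algorithm~1 requires the orders and admissible values of $r$ and $K_*$ to be given. Theorem~\ref{fit} concerns a global minimizer of a criterion that is in general not convex. It does not cover the unconstrained Gaussian likelihood fit used in standard software.

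\end{document}
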